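# A short proof of convergence for approximations of stochastic optimization problems with measurability constraints

Claude

*Autonomous unpublished manuscript*

Carpentier, Chancelier and De Lara proved that the optimal value of a stochastic optimization problem is stable under simultaneous approximation of the noise and of the information. They assume that the noise converges in $L^q$, that the approximating σ-fields lie inside their limit and converge strongly to it, and that the cost satisfies a global Hölder-type inequality. We prove their theorem, under the same assumptions, by a single chain of inequalities. The Hölder-type inequality forces the cost to be Lipschitz in the control, so the definition of strong convergence can be applied directly. Neither set-valued analysis nor any $L^r$ convergence theorem for conditional expectations is needed.

*Key words:* stochastic programming; measurability constraints; strong convergence of σ-fields

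*MSC Subject Classification:* 90C15, 49M25

---

## 1. Introduction

Fix a probability space $(\Omega,\mathcal A,\mathbb P)$, two Euclidean spaces $U$ and $\Xi$, a cost $j:U\times\Xi\to\mathbb R$, and exponents $r,q\in[1,+\infty)$. The noise is a random variable $\boldsymbol\xi\in L^q(\Omega,\mathcal A,\mathbb P;\Xi)$, and the information is a sub σ-field $\mathcal F$ of $\mathcal A$. The problem under study is

$$
V(\boldsymbol\xi,\mathcal F):=\inf_{\boldsymbol u\in\Delta(\mathcal F)}J(\boldsymbol u,\boldsymbol\xi), \tag{1a}
$$

where

$$
J(\boldsymbol u,\boldsymbol\xi):=\mathbb E\big[j(\boldsymbol u,\boldsymbol\xi)\big],\qquad \Delta(\mathcal F):=L^r(\Omega,\mathcal F,\mathbb P;U). \tag{1b}
$$

We do not require the infimum to be attained or to be finite.

To discretize (1), one replaces $\boldsymbol\xi$ by some $\boldsymbol\xi_n$ and $\mathcal F$ by some $\mathcal F_n$. By definition (see [8] and [7]), $\mathcal F_n$ *converges strongly* to $\mathcal F$ when

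$$
\lim_{n\to+\infty}\mathbb E\,\big|\,\mathbb E[f\mid\mathcal F_n]-\mathbb E[f\mid\mathcal F]\,\big|=0\qquad\text{for every } f\in L^1(\Omega,\mathcal A,\mathbb P;\mathbb R). \tag{2}
$$

Carpentier, Chancelier and De Lara [5, Theorem 3.1] gave conditions under which $V(\boldsymbol\xi_n,\mathcal F_n)\to V(\boldsymbol\xi,\mathcal F)$. Our purpose is to give a simpler proof of their theorem. Apart from the definition (2), it uses only the conditional Jensen inequality.

In § 2, we show that their assumption on the cost always holds with exponent $1$ in the control. In § 3, we deduce the theorem. In § 4, we compare the argument with earlier ones.

## 2. The assumption on the cost

The assumption made in [5] is that, for some constants $\alpha,\beta\ge0$ and all $u,u'\in U$ and $\xi,\xi'\in\Xi$,

$$
|j(u,\xi)-j(u',\xi')|\le\alpha\|u-u'\|^r+\beta\|\xi-\xi'\|^q. \tag{3}
$$

It makes $j$ continuous. Taking $(u',\xi')=(0,0)$ shows that $J$ is finite on $L^r\times L^q$.

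Inequality (3) seems to call for approximating controls in $L^r$, whereas (2) concerns $L^1$. The classical fact that a Hölder function of exponent greater than $1$ is constant removes this mismatch.

**Lemma 2.1** *If (3) holds, then for all $u,u'\in U$ and $\xi,\xi'\in\Xi$,*

$$
|j(u,\xi)-j(u',\xi')|\le\alpha\|u-u'\|+\beta\|\xi-\xi'\|^q. \tag{4}
$$

**Proof.** For $r=1$, this is (3). For $r>1$, cut the segment $[u,u']$ into $m$ equal pieces and apply (3) to each. This gives $|j(u,\xi)-j(u',\xi)|\le\alpha\,m^{1-r}\|u-u'\|^r$, which tends to $0$ as $m\to+\infty$. So $j$ does not depend on $u$, and (4) follows from (3) with $u'=u$. □

## 3. Convergence theorem

Let $\{\mathcal F_n\}_{n\in\mathbb N}$ be sub σ-fields of $\mathcal A$, and let $\{\boldsymbol\xi_n\}_{n\in\mathbb N}$ belong to $L^q(\Omega,\mathcal A,\mathbb P;\Xi)$.

**Theorem 3.1** ([5, Theorem 3.1]) *Suppose that:*

- **H₁** *$\mathcal F_n\subset\mathcal F$ for all $n$, and $\mathcal F_n$ converges strongly to $\mathcal F$;*
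- **H₂** *$\boldsymbol\xi_n\to\boldsymbol\xi$ in $L^q$;*
- **H₃** *the cost $j$ satisfies (3).*

*Then $\lim_{n\to+\infty}V(\boldsymbol\xi_n,\mathcal F_n)=V(\boldsymbol\xi,\mathcal F)$.*

**Proof.** Put $\delta_n:=\beta\,\mathbb E\|\boldsymbol\xi_n-\boldsymbol\xi\|^q$. Take any $\boldsymbol u\in\Delta(\mathcal F)$ and put $\boldsymbol u_n:=\mathbb E[\boldsymbol u\mid\mathcal F_n]$, which lies in $\Delta(\mathcal F_n)$ by Jensen's inequality. Then

$$
V(\boldsymbol\xi,\mathcal F)-\delta_n\;\le\;V(\boldsymbol\xi_n,\mathcal F_n)\;\le\;J(\boldsymbol u_n,\boldsymbol\xi_n)\;\le\;J(\boldsymbol u,\boldsymbol\xi)+\alpha\,\mathbb E\|\boldsymbol u_n-\boldsymbol u\|+\delta_n. \tag{5}
$$

The first inequality holds because every $\boldsymbol v\in\Delta(\mathcal F_n)$ lies in $\Delta(\mathcal F)$ and satisfies $J(\boldsymbol v,\boldsymbol\xi)-\delta_n\le J(\boldsymbol v,\boldsymbol\xi_n)$ by (4). The second is the definition of $V$, and the third is (4) integrated.

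Now $\delta_n\to0$ by H₂, and $\mathbb E\|\boldsymbol u_n-\boldsymbol u\|\to0$ by (2) applied to the coordinates of $\boldsymbol u=\mathbb E[\boldsymbol u\mid\mathcal F]$. Hence the lower and upper limits of $V(\boldsymbol\xi_n,\mathcal F_n)$ both lie between $V(\boldsymbol\xi,\mathcal F)$ and $J(\boldsymbol u,\boldsymbol\xi)$. Taking the infimum over $\boldsymbol u$ gives the result, including when $V(\boldsymbol\xi,\mathcal F)=-\infty$. □

**Remark 3.1** *The same proof applies if controls must take their values in a nonempty closed convex set, as in [5, Remark 3.1], since conditional expectation preserves this constraint.*

The proof of the theorem is complete, and the rest of this section is a complement. Lemma 2.1 shows that H₃ is restrictive: if $r>1$, the cost cannot depend on the control, and likewise, if $q>1$, it cannot depend on the noise. The substantial case is $r=q=1$, which covers all Lipschitz costs. The chain (5) is not tied to this restriction. With one truncation in place of Lemma 2.1, it also handles costs of higher growth, under an inequality of the type used by Brezis and Lieb [3].

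**Proposition 3.1** *Assume H₁ and H₂. Let $j$ be Borel and nonnegative, and suppose that for every $\varepsilon>0$ there is $C_\varepsilon\ge0$ such that, for all $u,u',\xi,\xi'$,*

$$
j(u',\xi')\le(1+\varepsilon)\,j(u,\xi)+C_\varepsilon\big(\|u-u'\|^r+\|\xi-\xi'\|^q\big). \tag{6}
$$

*Then $\lim_{n\to+\infty}V(\boldsymbol\xi_n,\mathcal F_n)=V(\boldsymbol\xi,\mathcal F)$.*

**Proof.** Taking $(u,\xi)=(0,0)$ in (6) shows that $J$ is finite. With $\boldsymbol u$ and $\boldsymbol u_n$ as above and $\delta_n:=C_\varepsilon\,\mathbb E\|\boldsymbol\xi_n-\boldsymbol\xi\|^q$, the reasoning that gave (5) now gives

$$
\frac{V(\boldsymbol\xi,\mathcal F)-\delta_n}{1+\varepsilon}\le V(\boldsymbol\xi_n,\mathcal F_n)\le(1+\varepsilon)J(\boldsymbol u,\boldsymbol\xi)+C_\varepsilon\,\mathbb E\|\boldsymbol u_n-\boldsymbol u\|^r+\delta_n. \tag{7}
$$

For $M>0$, let $\boldsymbol v:=\boldsymbol u\,\mathbb I_{\{\|\boldsymbol u\|\le M\}}$ and $\boldsymbol v_n:=\mathbb E[\boldsymbol v\mid\mathcal F_n]$. Conditional expectation is a contraction of $L^r$, and $\|\boldsymbol v_n-\boldsymbol v\|\le2M$ almost surely. Therefore

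$$
\|\boldsymbol u_n-\boldsymbol u\|_{L^r}\le2\|\boldsymbol u-\boldsymbol v\|_{L^r}+\big((2M)^{r-1}\,\mathbb E\|\boldsymbol v_n-\boldsymbol v\|\big)^{1/r}.
$$

Letting $n\to+\infty$, using (2), and then $M\to+\infty$, we get $\boldsymbol u_n\to\boldsymbol u$ in $L^r$. In (7), let $n\to+\infty$, then $\varepsilon\to0$, and finally take the infimum over $\boldsymbol u$. □

For example, $j(u,\xi)=\|Au+B\xi\|^2$, with $A$ and $B$ linear, satisfies (6) for $r=q=2$, because $\|a+b\|^2\le(1+\varepsilon)\|a\|^2+(1+\varepsilon^{-1})\|b\|^2$. The quadratic cost of the example in [5, § 2] has this form, although it does not satisfy H₃.

## 4. Conclusion

Theorem 3.1 follows from the definition of strong convergence and the chain (5). We end by placing this proof among earlier work.

**Carpentier, Chancelier and De Lara's approach.** The theorem is theirs. So are two ideas that we keep: testing with $\mathbb E[\boldsymbol u\mid\mathcal F_n]$, and using $\mathcal F_n\subset\mathcal F$ for the lower bound. Their proof has four stages:

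1. pass from $L^1$ to $L^r$ convergence of conditional expectations, by a theorem of Piccinini [11, Theorem 2.3.1];
2. deduce that the set-valued mapping $\Delta$ is lower semicontinuous;
3. combine this with the continuity of $J$, through a theorem on marginal functions [1, Theorem 1.4.16];
4. prove the opposite semicontinuity by splitting the minimum into two minima.

Lemma 2.1 makes the first stage unnecessary, and (5) replaces the other three. Neither outside theorem is used in our proof of Theorem 3.1. The $L^r$ convergence known from [11] appears only in Proposition 3.1, where it is proved directly.

**Epi-convergence approaches.** The report [6] and the chapter [4] prove convergence results by epi-convergence, aiming at weaker assumptions on the cost. Leclère [9] combines epi-convergence with strong convergence of σ-fields to study relaxed constraints. Our description of these works relies on their abstracts and on the account in [5]. We do not claim to recover their results, nor that the conclusion of Proposition 3.1 is new.

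**Barty's and Pennanen's approaches.** As explained in [5, § 4], these concern different schemes. Barty [2] takes two successive limits, first approximating the information and then the noise, for which convergence in distribution is enough. Pennanen [10] derives the discretized information from the discretized noise, and allows extended-real-valued costs. Theorem 3.1 lets the two approximations be chosen independently and refined together.

## References

[1] J.-P. Aubin and H. Frankowska, *Set-valued analysis*, Birkhäuser, 1990.

[2] K. Barty, *Contributions à la discrétisation des contraintes de mesurabilité pour les problèmes d'optimisation stochastique*, Ph.D. thesis, ENPC, 2004.

[3] H. Brezis and E. Lieb, *A relation between pointwise convergence of functions and convergence of functionals*, Proceedings of the American Mathematical Society **88** (1983), no. 3, 486–490.

[4] P. Carpentier, J.-P. Chancelier, G. Cohen and M. De Lara, *Convergence issues in stochastic optimization*, in: Stochastic Multi-Stage Optimization, Probability Theory and Stochastic Modelling, vol. 75, Springer, 2015, 211–252.

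[5] P. Carpentier, J.-P. Chancelier and M. De Lara, *Approximations of stochastic optimization problems subject to measurability constraints*, Rapport de recherche du CERMICS 2007-345, April 2007. Journal version: SIAM Journal on Optimization **19** (2009), no. 4, 1719–1734. Statements, proofs and numbering are cited from the 2007 report.

[6] J.-P. Chancelier and SOWG, *Epi-convergence of stochastic optimization problems involving both random variables and measurability constraints approximations*, CERMICS preprint, 2006.

[7] K. D. Cotter, *Similarity of information and behavior with a pointwise convergence topology*, Journal of Mathematical Economics **15** (1986), no. 1, 25–38.

[8] H. Kudo, *A note on the strong convergence of σ-algebras*, Annals of Probability **2** (1974), no. 1, 76–83.

[9] V. Leclère, *Epiconvergence of relaxed stochastic optimization problems*, Operations Research Letters **47** (2019), no. 6, 553–559.

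[10] T. Pennanen, *Epi-convergent discretizations of multistage stochastic programs*, Mathematics of Operations Research **30** (2005), no. 1, 245–256.

[11] L. Piccinini, *Convergence of nonmonotone sub-σ-fields and convergence of associated subspaces $L^p(\mathcal B_n)$ ($p\in[1,+\infty]$)*, Journal of Mathematical Analysis and Applications **225** (1998), no. 1, 73–90.
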